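# The Price of Precision in Online Fair Division With Subsidy: When Is a Sublinear Subsidy Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ indivisible items that arrive online and are irrevocably assigned to $n$ agents with additive valuations and item values in $[0,1]$. Kulkarni, Mehta, Narayan and Ponitka showed that keeping the allocation envy-freeable can force a total subsidy of almost $m(n-1)$, the largest amount possible. Their instance needs about $m$ bits to describe a single value. We ask how the subsidy depends on the *precision* $B$ of an instance, where precision $B$ means that the values have a common denominator of at most $2^B$. For $m\ge n$ we prove the following.

- **Sublinear Subsidy:** A deterministic algorithm that knows neither $m$ nor $B$ maintains exact envy-freeability with total subsidy $O(n^{3/2}\sqrt{m(B+\log m)\log n})$. For arbitrary real values, the same bound holds with $B=\log(1/\varepsilon)$ if a residual envy of $\varepsilon\in(0,1]$ is tolerated.
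- **Nearly Matching Lower Bounds:** For $B\ge 40\log m$, every deterministic algorithm needs a total subsidy of $\Omega(\min\{n^{3/2}\sqrt{mB},\ mn/\log^2 n\})$. For fixed $n$ and large $m$, the optimal deterministic subsidy is $\Theta(\min\{m,\sqrt{mB}\})$ for every $B\ge\log m$, and $\Theta(\min\{m,\sqrt{m\log(m/\varepsilon)}\})$ for every tolerance $\varepsilon\in(0,1]$.

In contrast, two agents with SPLC valuations need a linear subsidy even at constant precision and constant tolerance.

## 1 Introduction

An allocation is *envy-free* if no agent prefers another agent's share to its own. Indivisible items may admit no such allocation, and a classical remedy, going back at least to Maskin [10], is to add money. The allocations whose envy can be removed by a subsidy are called *envy-freeable*. They are exactly the *locally efficient* allocations, whose welfare cannot be increased by permuting the bundles [1, 7]. For additive valuations with item values in $[0,1]$, Brustle et al. [3] proved that some allocation needs a total subsidy of at most $n-1$.

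Kulkarni, Mehta, Narayan and Ponitka [8] introduced the online version of this problem. Each item must be assigned on arrival, and the sequence may end at any time, so the allocation must always be locally efficient. They showed that this is possible for additive valuations, but that the subsidy can be arbitrarily close to $m(n-1)$. No locally efficient allocation ever needs more.

In their hard instance, the agents almost agree on every item. Agent 1 values each item slightly more than the others do, and this difference doubles at every arrival, which forces all items onto agent 1. The instance thus uses $m$ different numerical scales, and its effect comes from insisting on the removal of exponentially small amounts of envy. Values reported in cents cannot behave this way for long. This suggests our first question.

> **Question 1.** *Is a linear subsidy still necessary when the values have bounded precision, or when a tiny amount of envy may remain?*

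For additive valuations and a fixed number of agents, it is not. We give a deterministic algorithm whose subsidy grows as $\sqrt{m\log(m/\varepsilon)}$, where $\varepsilon$ bounds the residual envy over the entire allocation. From it we obtain *exact* envy-freeness with a subsidy that grows as $\sqrt{m(B+\log m)}$ at precision $B$. To our knowledge, no sublinear bound was known for deterministic algorithms even at precision $\log m$.

The constraint must hold at every step, so the algorithm cannot rely on errors averaging out. It keeps a positive safety margin for every ordered pair of agents, and favors the agents with higher values just enough to protect these margins. Favoritism costs subsidy, but it also enlarges the margins. We measure this progress by the determinant of a graph Laplacian, which allows us to pay for the growth of only $n-1$ of the $n(n-1)$ margins.

> **Question 2.** *What is the optimal trade-off between the subsidy, the precision, and the number of agents?*

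For every fixed $n$ and $B\ge\log m$, we determine the deterministic trade-off up to a constant factor. The doubling argument of [8] forces a subsidy of order $B$. The true order is the geometric mean $\sqrt{mB}$, for all $B\le m$. In particular, a fixed number of agents can force a linear subsidy only with $\Omega(m)$ bits per value.

For general $n\le m$ and $B\ge40\log m$, we show that the optimal total subsidy is
$$n\cdot\min\{m,\sqrt{nmB}\}$$
up to a factor of $O(\log^2 n)$. The gap is only $O(\sqrt{\log n})$ when $m\ge nB\log^4 n$. Thus the relevant quantity is the product $nB$, and additional agents can substitute for additional bits. With $n=m$ agents, $O(\log m)$ bits already force a total subsidy of $\Omega(mn/\log^2 n)$.

Table 1 collects these results.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Additive, exact, unbounded precision [8] | $m(n-1)$ | arbitrarily close to $m(n-1)$ |
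| Additive, exact, precision $B\ge40\log m$ | $O(n^{3/2}\sqrt{mB\log n})$ (Thm 3.4) | $\Omega(\min\{n^{3/2}\sqrt{mB},\,mn/\log^2n\})$ (Thm 4.1) |
| Additive, tolerance $2^{-B}$, $B\ge40\log m$ | as above (Thm 3.1) | as above (Thm 4.1) |
| Additive, fixed $n$, exact, precision $B\ge\log m$ | $O(\min\{m,\sqrt{mB}\})$ | matching (Thm 4.5) |
| Additive, fixed $n$, tolerance $\varepsilon\in(0,1]$ | $O(\min\{m,\sqrt{m\log(m/\varepsilon)}\})$ | matching (Thm 4.5) |
| SPLC, $n=2$, marginals in $\{0,\frac12,1\}$, tolerance $\varepsilon$ | $m$ [8] | $m/2-5\varepsilon$ (Thm 4.6) |

*Table 1: Worst-case total subsidy of deterministic online algorithms, for $m\ge n\ge2$. The rows for fixed $n$ assume that $m$ is sufficiently large.*

### 1.1 Additional Related Work

**Fair Division With Subsidy.** Recent offline results cover mixtures of goods and chores [9] and non-additive valuations [5]. Online, the closest work is [8], which also gives bounds independent of $m$ for several structured classes. Its bound for $k$-valued agents yields $n^2(2^B+1)^n$ at precision $B$, which exceeds $m(n-1)$ once $B\ge\log m$. Teh et al. [16] study subsidies in online house allocation, where each agent holds one item and reassignments are allowed.

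**Online Envy Minimization.** Without the local efficiency constraint, Benadè et al. [2] obtain envy $\widetilde O(\sqrt{m/n})$ against an adaptive adversary and prove a nearly matching lower bound. Neoh and Teh [13] combine such a bound with approximate proportionality, given predictions, and Halpern et al. [6] treat oblivious adversaries. A bound on envy does not imply envy-freeability, so these results give no bound on the subsidy.

**Sources of the Techniques.** Our payments follow Myerson's formula for monotone allocation rules [11]. Log-determinant potentials are standard in interior-point methods [14] and online learning [4]. We also use the cut bound on effective resistance due to Nash-Williams [12], and a quadratic potential familiar from balancing games [15]. The two-agent gadget in our lower bounds combines the growing scales of [8] with an idea from [2]: the values of the next item depend on the current difference between two bundle sizes.

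## 2 Preliminaries

There are $n\ge2$ agents and $m$ items. Except in Section 4.5, each valuation $v_i$ is additive, with item values in $[0,1]$. For a positive integer $B$, an instance has *precision $B$* if all its values are multiples of $1/K$ for a single positive integer $K\le2^B$. We write $\log$ for the base-2 logarithm. A subscript $n$ in asymptotic notation allows the constant to depend on $n$.

### 2.1 Fairness Notions and the Online Setting

**Definition 2.1 (Envy-Freeness With Subsidy and Tolerance).** Let $\varepsilon\ge0$. An allocation $X=(X_1,\dots,X_n)$ and a subsidy vector $p\in\mathbb R^n_{\ge0}$ are *$\varepsilon$-envy-free* if
$$v_i(X_i)+p_i\ \ge\ v_i(X_j)+p_j-\varepsilon\qquad\text{for all }i,j.$$
The allocation is *$\varepsilon$-envy-freeable* if such a $p$ exists. The *total subsidy* is $\sum_ip_i$. We omit $\varepsilon$ when it is zero.

As in [8], the values of an item are revealed on arrival, and the item must then be irrevocably assigned. The algorithm does not know $m$, and subsidies are paid only when the sequence ends. An algorithm *maintains* $\varepsilon$-envy-freeability if its allocation has this property after every item.

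We state our lower bounds for deterministic algorithms. Each proof handles every possible sequence of recipients, so it also applies to randomized algorithms facing an adaptive adversary.

### 2.2 The Envy Graph and Swap Losses

The *envy graph* of $X$ is the complete directed graph on the agents in which arc $(i,j)$ has weight $v_i(X_j)-v_i(X_i)$.

**Lemma 2.2 ([7]).** *An allocation is envy-freeable if and only if its envy graph has no cycle of positive weight. In that case, envy is eliminated by paying each agent the weight of the heaviest, possibly empty, path starting at that agent.*

A simple path has weight at most $m$. Applying the heaviest-path construction after lowering all arc weights by $\varepsilon$ shows that every $\varepsilon$-envy-freeable allocation needs a subsidy of at most $m$ per agent.

Our lower bounds use only cycles of length two. For agents $i$ and $j$, call $v_i(\{g\})-v_j(\{g\})$ the *gap* of item $g$. The *swap loss* $s_{ij}$ is the total gap of the items in $X_i$ minus the total gap of the items in $X_j$. It is the welfare lost by exchanging the two bundles. Adding the two envy constraints between $i$ and $j$ shows that every $\varepsilon$-envy-freeable allocation satisfies
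$$s_{ij}=v_i(X_i)+v_j(X_j)-v_j(X_i)-v_i(X_j)\ \ge\ -2\varepsilon. \tag{1}$$

## 3 Maintaining Envy-Freeability With Sublinear Subsidy

We first allow a positive tolerance, and then remove it in Section 3.4.

**Theorem 3.1.** *For every $\varepsilon\in(0,1]$, there is a deterministic online algorithm for additive valuations that, after any number $t\ge1$ of items, holds an $\varepsilon$-envy-free allocation and subsidy vector with*
$$\max_i p_i\ \le\ 41\sqrt{n\,t\,\log n\cdot\ln(3t/\varepsilon)}.$$

### 3.1 Margins and the Barrier Function

The algorithm keeps provisional payments $p\in\mathbb R^n$, initially zero. These may be negative, and the actual subsidies are $p_i-\min_jp_j$. For every ordered pair $e=(j,k)$ of distinct agents, define the *margin*
$$c_{jk}=\varepsilon+\big(v_k(X_k)+p_k\big)-\big(v_k(X_j)+p_j\big).$$
All margins start at $\varepsilon$. As long as they are positive, the outcome is $\varepsilon$-envy-free.

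Let $q=\lceil2\log n\rceil$, so that $2\le q\le3\log n$. For $e=(j,k)$, let $u_e\in\mathbb R^{n-1}$ be the difference of the $j$th and $k$th unit vectors of $\mathbb R^n$, with the last coordinate deleted. For positive margins $c$, define
$$\Lambda(c)=\sum_e c_e^{-q}\,u_eu_e^{\top},\qquad F(c)=\frac1q\ln\det\Lambda(c),\qquad \mu_e=c_e^{-q}\,u_e^\top\Lambda(c)^{-1}u_e .$$
The matrix $\Lambda(c)$ is the reduced Laplacian of a connected weighted multigraph, so it is positive definite. For intuition, the matrix-tree theorem shows that $F$ is a soft maximum of $\sum_{e\in T}\ln(1/c_e)$ over spanning trees $T$.

**Lemma 3.2.** *Let $c$ and $c'$ be positive margin vectors, and let $\mu$ be computed at $c$.*

1. *$F$ is nonincreasing in each margin, and $F(\tau c)=F(c)-(n-1)\ln\tau$ for $\tau>0$.*
2. *$F(c')-F(c)\le\frac1q\sum_e\mu_e\big((c'_e/c_e)^{-q}-1\big)$.*
3. *Let $S$ be a nonempty proper subset of the agents, let $\partial S$ be the set of ordered pairs with exactly one member in $S$, and let $\kappa=\min_{e\in\partial S}c_e$. Then $\sum_{e\in\partial S}\mu_e/c_e\ge1/(2\kappa)$.*

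*Proof.* The determinant is monotone on positive definite matrices and homogeneous of degree $n-1$, which gives part 1. Concavity of $\ln\det$ gives
$$\ln\det\Lambda(c')-\ln\det\Lambda(c)\le\operatorname{tr}\big(\Lambda(c)^{-1}(\Lambda(c')-\Lambda(c))\big),$$
which is part 2.

For part 3, we may replace $S$ by its complement and assume that $n\notin S$. Let $\chi\in\mathbb R^{n-1}$ be the indicator vector of $S$, and put $Z=\chi^\top\Lambda(c)\chi=\sum_{e\in\partial S}c_e^{-q}$. For $e\in\partial S$, the Cauchy–Schwarz inequality gives
$$1=(u_e^\top\chi)^2\le\big(u_e^\top\Lambda(c)^{-1}u_e\big)\,Z,$$
so $\mu_e\ge c_e^{-q}/Z$. By Jensen's inequality,
$$\sum_{e\in\partial S}\frac{\mu_e}{c_e}\ \ge\ \frac1Z\sum_{e\in\partial S}\big(c_e^{-q}\big)^{1+1/q}\ \ge\ \Big(\frac Z{|\partial S|}\Big)^{1/q}\ \ge\ \frac1{2\kappa}.$$
The last step uses $Z\ge\kappa^{-q}$ and $|\partial S|\le n^2\le2^q$. ∎

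### 3.2 Allocating One Item

Suppose that all margins are positive and an item with values $a_1,\dots,a_n$ arrives. We define a lottery over its possible recipients. Let $A=\max_ia_i$. For $s\in[\min_ia_i,A)$, let
$$\kappa(s)=\min\{c_{jk}:\ \text{exactly one of }a_j,a_k\text{ exceeds }s\}.$$
For $s\in[\min_i a_i,A]$, let
$$\varphi(s)=1-8q\int_s^A\frac{d\tau}{\kappa(\tau)}.$$
Let $s^*$ be the smallest $s$ in this interval with $\varphi(s)\ge0$, and put $\hat a_i=\max\{a_i,s^*\}$. On $[s^*,A]$, define
$$g(s)=\beta\varphi(s),\qquad G(s)=\int_{s^*}^sg(\tau)\,d\tau,\qquad\text{where }\ \beta=\frac1{\sum_i\varphi(\hat a_i)}.$$

The lottery selects agent $i$ with probability $\pi_i=g(\hat a_i)$. It favors higher values, and it is steepest where a small margin separates the higher-valuing agents from the rest. Its largest probability is $\beta\le1$. We call $b=\max_i\pi_i-\min_i\pi_i$ its *bias*. If $a_i<s^*$, then $\varphi(s^*)=0$ and so $\pi_i=0$. Hence every possible recipient $J$ satisfies $\hat a_J=a_J$.

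When the item is given to $J$, we update the payments by
$$p_i\ \leftarrow\ p_i+G(\hat a_i)-\mathbf 1[J=i]\,a_i. \tag{2}$$

The next lemma shows that every possible recipient is safe, and that any bias is matched by a decrease of the barrier.

**Lemma 3.3.** *For every $J$ with $\pi_J>0$, the new margins $c^J$ satisfy $0<c^J_e\le c_e+2$ for all $e$. Moreover,*
$$\mathbb E_{J\sim\pi}\,F(c^J)\ \le\ F(c)-\frac{b^2}{512q}.$$

*Proof.* *Safety.* Fix $e=(j,k)$. By (2),
$$c^J_e-c_e=G(\hat a_k)-G(\hat a_j)+\mathbf 1[J=j](a_j-a_k),$$
which is at most 2. Since $\hat a_J=a_J$ and $\hat a_k\ge a_k$, we have $c^J_e\ge c_e(1+z_e)$, where
$$z_e=\frac1{c_e}\int_{\hat a_k}^{\hat a_j}\big(\mathbf 1[J=j]-g(s)\big)\,ds$$
and the integral is oriented.

Let $I_e$ be the open interval between $\hat a_j$ and $\hat a_k$, and put $\eta_e=|I_e|/c_e$. For $s\in I_e$, exactly one of $a_j,a_k$ exceeds $s$, so $\kappa(s)\le c_e$. Therefore
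$$|z_e|\ \le\ \eta_e\ \le\ \int_{s^*}^A\frac{ds}{\kappa(s)}\ \le\ \frac1{8q},$$
and the new margin is positive.

*Drift and variance of one margin.* We have $|z_e|\le\eta_e$ if $J=j$, and $|z_e|\le\beta\eta_e$ otherwise. Since $\pi_j\le\beta\le1$, it follows that $\mathbb Ez_e^2\le2\beta\eta_e^2$. Next, $\pi_j=g(\hat a_j)$ and $g'(s)=8q\beta/\kappa(s)$ almost everywhere. Exchanging the order of integration gives, for either order of $\hat a_j$ and $\hat a_k$,
$$\mathbb Ez_e=\frac1{c_e}\int_{\hat a_k}^{\hat a_j}\big(g(\hat a_j)-g(s)\big)\,ds=\frac{8q\beta}{c_e}\int_{I_e}\frac{|s-\hat a_k|}{\kappa(s)}\,ds. \tag{3}$$
Using $\kappa(s)\le c_e$ again, we obtain $\mathbb Ez_e\ge4q\beta\eta_e^2\ge2q\,\mathbb Ez_e^2$.

For $|z|\le1/(8q)$, Taylor's theorem gives $(1+z)^{-q}\le1-qz+q^2z^2$. Indeed, $q(q+1)/2\le3q^2/4$ and $(1-|z|)^{q+2}\ge3/4$. Parts 1 and 2 of Lemma 3.2 now yield
$$\mathbb EF(c^J)-F(c)\ \le\ \sum_e\mu_e\big(-\mathbb Ez_e+q\,\mathbb Ez_e^2\big)\ \le\ -\frac12\sum_e\mu_e\,\mathbb Ez_e. \tag{4}$$

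*Summing over cuts.* List the agents so that $a_1\ge\dots\ge a_n$, and let $d_r=\hat a_r-\hat a_{r+1}$. If $d_r=0$, then $\pi_r=\pi_{r+1}$. If $d_r>0$, then on the interval $(\hat a_{r+1},\hat a_r)$ the function $\kappa$ equals the smallest margin $\kappa_r$ in $\partial\{1,\dots,r\}$, and
$$\pi_r-\pi_{r+1}=8q\beta\, d_r/\kappa_r.$$
For every $e=(j,k)$ in this cut, the interval lies inside $I_e$ and does not contain $\hat a_k$. It therefore contributes at least $d_r^2/(2\kappa_r)$ to the last integral in (3). By part 3 of Lemma 3.2,
$$\sum_e\mu_e\,\mathbb Ez_e\ \ge\ 8q\beta\sum_{r:\,d_r>0}\frac{d_r^2}{2\kappa_r}\cdot\frac1{2\kappa_r}\ =\ \frac1{32q\beta}\sum_{r=1}^{n-1}(\pi_r-\pi_{r+1})^2. \tag{5}$$

If $b=0$, the lemma follows from (4) and (5). Otherwise, let $R<n$ be the number of agents with $\pi_i\ge\beta-b/2$. Each of them has probability at least $\beta/2$, so $R\le2/\beta$. Also $\pi_1-\pi_{R+1}>b/2$. By the Cauchy–Schwarz inequality,
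$$\sum_{r\le R}(\pi_r-\pi_{r+1})^2\ \ge\ \frac{b^2}{4R}\ \ge\ \frac{\beta b^2}8.$$
Substituting this into (5) and then (4) completes the proof. ∎

### 3.3 Bounding the Subsidy

*Proof of Theorem 3.1.* In addition to the payments, the algorithm keeps an error vector $N\in\mathbb R^n$, initially zero. When an item goes to $J$, it updates
$$N_i\leftarrow N_i+(\pi_i-\mathbf 1[J=i])\,a_i.$$
Write $c^{(t)}$ and $N^{(t)}$ for the margins and errors after $t$ items. Define
$$\Phi_0=F(c^{(0)}),\qquad\Phi_t=F(c^{(t)})+\|N^{(t)}\|_2^2/t\quad(t\ge1).$$
When item $t$ arrives, the algorithm computes $\pi$ as in Section 3.2. Among the agents with $\pi_J>0$, it gives the item to one that minimizes $\Phi_t$. By Lemma 3.3, all margins stay positive, so it remains to bound the payments.

If $J$ were drawn from $\pi$, the increment of $N$ would have mean zero and expected squared norm $\sum_ia_i^2\pi_i(1-\pi_i)\le1$. The minimizing choice is at least as good as this random one. Writing $b_t$ for the bias at step $t$, Lemma 3.3 gives
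$$\Phi_t\ \le\ \Phi_{t-1}-\frac{b_t^2}{512q}+\frac1t .$$

Put $L=\ln(3t/\varepsilon)$. Every margin at time $t$ is at most $\varepsilon+2t\le3t$. By part 1 of Lemma 3.2, $F(c^{(t)})\ge F(c^{(0)})-(n-1)L$. Summing the preceding display and using $\sum_{\tau\le t}1/\tau\le1+\ln t\le L$, we get
$$\frac1{512q}\sum_{\tau\le t}b_\tau^2+\frac{\|N^{(t)}\|_2^2}t\ \le\ nL. \tag{6}$$

By (2), in each step $p_i-N_i$ increases by
$$G(\hat a_i)-\pi_ia_i=G(\hat a_i)-\hat a_i\,g(\hat a_i).$$
The function $G(s)-sg(s)$ has derivative $-sg'(s)$. Since $|s|\le1$, it varies by at most $g(A)-g(s^*)=b$ on $[s^*,A]$. Thus, for all $i$ and $j$ at time $t$,
$$p_i-p_j\ \le\ \sum_{\tau\le t}b_\tau+\sqrt2\,\|N^{(t)}\|_2\ \le\ \sqrt{512\,q\,ntL}+\sqrt{2ntL}\ \le\ 41\sqrt{ntL\log n}.$$
The middle step uses (6) and the Cauchy–Schwarz inequality. Subtracting the smallest payment from all payments proves the theorem. ∎

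Each step evaluates at most $n$ determinants of order $n-1$, and takes polynomially many operations on real numbers.

### 3.4 Exact Envy-Freeness

At bounded precision, a cycle of sufficiently small weight cannot have positive weight. This removes the tolerance, and restarting removes the need to know the precision.

**Theorem 3.4.** *There is a deterministic online algorithm, given neither $m$ nor $B$, that maintains exact envy-freeability on every additive instance with rational values. On an instance with $m$ items and precision $B$, it needs a subsidy of*
$$O\Big(\sqrt{nm\,(B+\log(mn))\log n}\Big)$$
*per agent, and hence at most $n$ times this amount in total.*

*Proof.* Let $K_t$ be the least common denominator of the values of the first $t$ items. Let $\rho_t$ be the smallest power of two with $2^{\rho_t}>ntK_t$. A *phase* is a maximal time interval on which $\rho_t$ has a constant value $\rho$. In each phase, run a new copy of the algorithm of Theorem 3.1, with $\varepsilon=2^{-\rho}$, on the items of that phase alone.

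Consider the envy graph of one phase's allocation at a time $t$ in that phase. Arc $(i,j)$ has weight at most $p_i-p_j+\varepsilon$. Every cycle therefore has weight at most $n\varepsilon<1/K_t$. This weight is a multiple of $1/K_t$, so it is nonpositive. Similarly, since $t<2^\rho$, every simple path has weight at most
$$\max_{i,j}(p_i-p_j)+1=O\big(\sqrt{nm\rho\log n}\big).$$

By additivity, the envy graph of the whole allocation is the sum of the envy graphs of the phases, so it has no positive cycle. Distinct phases use distinct powers of two, so every simple path has weight $O(\sqrt{nm\rho_m\log n})$. Finally, $\rho_m=O(B+\log(mn))$, and Lemma 2.2 applies. ∎

## 4 (Nearly) Tight Subsidy Bounds

We now show that the dependence on $m$, $B$ and $n$ in Section 3 is nearly the best possible. The same construction covers bounded precision and small tolerance.

**Theorem 4.1.** *Let $m\ge n\ge2$, let $B\ge40\log m$ be an integer, and let $0\le\varepsilon\le2^{-B}$. Suppose that a deterministic online algorithm maintains $\varepsilon$-envy-freeability on additive instances of precision $B$. Then on some such instance with $m$ items, it needs a total subsidy of*
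$$\Omega\Big(n\cdot\min\Big\{\sqrt{nmB},\ \frac m{\log^2n}\Big\}\Big).$$

We first build a gadget that separates the bundle sizes of two agents. We arrange these gadgets in one chain when there are few agents, and in a tree of chains when there are many.

### 4.1 A Link Between Two Agents

A *link* consists of an upper agent $i$ and a lower agent $j$, both starting with empty bundles. The adversary prescribes the gap $v_i(\{g\})-v_j(\{g\})$ of each item. Items given to other agents do not affect the link.

**Lemma 4.2.** *Let $h\ge1$ and $E\ge2$ be integers, and let $D>0$ satisfy $2\varepsilon<D\big(\binom h2+1\big)$. Put $\gamma=8^EhD$ and $z=|X_i|-|X_j|$. There is an adaptive choice of gaps, all positive multiples of $D$ and at most $\gamma$, such that the following hold as long as $\varepsilon$-envy-freeability is maintained.*

1. *If $2\varepsilon<D$, then $z\ge0$.*
2. *If $|X_j|>2E(h-1)^2$, then $z\ge Eh/2$ and $s_{ij}\le\gamma z$.*

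*Proof.* Let $\sigma=s_{ij}+2\varepsilon$, which is nonnegative by (1). Put $T=\binom h2+1$ and $D_e=8^eD$. The adversary plays epochs $e=0,\dots,E-1$. Epoch $e$ starts with $z=eh$ and ends when $z$ first reaches $(e+1)h$. During this epoch, the next gap is $\ell D_e$, where $\ell=z-eh+h$. Thus $\ell$ starts at $h$, and the epoch ends when $\ell=2h$. After the last epoch the link is *locked*, and all further gaps equal $hD_E=\gamma$.

We show by induction that $\sigma<D_eT$ at the start of epoch $e$, and that $\sigma<D_ET$ at the moment of locking. The case $e=0$ is our assumption.

Within epoch $e$, let $y$ count the items given to $j$. Giving an item to $i$ raises $\sigma$ by $\ell D_e$ and raises $\binom\ell2$ by $\ell$. Giving an item to $j$ lowers $\sigma$ by $\ell D_e$, but lowers $\binom\ell2$ by only $\ell-1$. Hence
$$0\ \le\ \sigma\ =\ \sigma_{\rm start}+D_e\Big(\binom\ell2-\binom h2-y\Big)\ <\ D_e\Big(\binom\ell2+1-y\Big). \tag{7}$$
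It follows that $y\le\binom\ell2$. In particular, $\ell$ never reaches zero, so all gaps are positive. They are also at most $2hD_e\le\gamma$.

Just after $j$ receives an item, we have $\ell\le2h-2$. Therefore $y\le\binom{2h-2}2\le2(h-1)^2$ throughout the epoch. When the epoch ends, (7) gives $\sigma<D_e\big(\binom{2h}2+1\big)\le8D_eT$, which completes the induction.

After locking, $T\le h^2$ implies
$$0\ \le\ \sigma\ <\ D_ET+\gamma(z-Eh)\ \le\ \gamma\big(z-(E-1)h\big).$$
Thus $z>(E-1)h\ge Eh/2$ and $s_{ij}\le\gamma z$. Agent $j$ receives at most $2E(h-1)^2$ items before locking, which proves part 2.

For part 1, we have $z>0$ after locking, and $z=\ell+(e-1)h\ge1$ in every epoch $e\ge1$. In epoch 0, $z<0$ would imply $\ell<h$ and $y\ge1$. The equality in (7) would then give $\sigma\le2\varepsilon-D<0$, a contradiction. ∎

For Sections 4.2 and 4.3, assume the hypotheses of Theorem 4.1 and fix
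$$D=4\cdot2^{-B},\qquad E=\lfloor B/6\rfloor,\qquad\Gamma_0=m^2\,8^ED.$$
Then $2\varepsilon<D$, $E\ge2$, and $\Gamma_0\le4m^22^{-B/2}\le4m^{-18}$. The gaps of at most $n$ links with parameters $h\le m$ sum to at most $\Gamma_0$.

Every nonzero value will be $1/2$ plus a *premium*, which is a multiple of $D$ in $[0,1/(8m)]$. The instances therefore have precision $B$. Suppose that agent $k$ values every item positively and holds $\Delta\ge1$ fewer items than some other agent. Then its subsidy satisfies
$$p_k\ \ge\ \Delta/2-1/8-\varepsilon\ \ge\ \Delta/4. \tag{8}$$
From now on, we write $x_k=|X_k|$.

### 4.2 Few Agents: One Chain

**Lemma 4.3.** *Under the hypotheses of Theorem 4.1, the adversary can force a total subsidy of $\Omega(\min\{m,\ n\sqrt{nmE}\})$.*

*Proof.* For each $k<n$, run a link with upper agent $k$, lower agent $k+1$, and $h=\lceil\sqrt{m/(8nE)}\rceil$. Agent $n$ values every item at $1/2$, and the gaps determine the other values. All premiums are at most $\Gamma_0\le1/(8m)$. By Lemma 4.2, $x_1\ge\dots\ge x_n$, so after $m$ items we have $x_1\ge m/n$. Let $k_0=\lfloor n/2\rfloor+1$.

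*Case 1: $x_{k_0}<m/(4n)$.* Then $x_1-x_{k_0}>3m/(4n)$.

*Case 2: $x_{k_0}\ge m/(4n)$.* Since $m/(4n)>2E(h-1)^2$, part 2 of Lemma 4.2 applies to each of the first $k_0-1$ links. Hence $x_1-x_{k_0}\ge\lfloor n/2\rfloor Eh/2=\Omega(\sqrt{nmE})$.

In both cases, apply (8) to the $\lceil n/2\rceil$ agents $k\ge k_0$. ∎

### 4.3 Many Agents: A Tree of Chains

A long chain needs many items before all its links matter. When $n$ is large, we use many short chains in succession. We connect them by a shallow tree whose root must keep pace with all of them.

**Lemma 4.4.** *Under the hypotheses of Theorem 4.1, let $r=\lceil34\sqrt{m/(nE)}\rceil$ and $w=\lceil\log n\rceil$. If $n\ge32$ and $r\le n/6$, the adversary can force a total subsidy of at least $nm/(64(r+w^2))$.*

*Proof.* *The construction.* Every agent is *fresh*, *active*, or *retired*, and all agents start fresh. A fresh agent values an arriving item at $1/2$, and a retired agent values it at $0$. The active agents form a list, ordered from top to bottom. Their values are determined by the gaps between consecutive members, together with the gap between the bottom member and the fresh agents. Newly activated agents join the bottom of the list.

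We define *blocks* recursively. Each block has a *leader*, its top agent. Put $\Gamma_\ell=(3w^2)^\ell\,\Gamma_0$.

- **A block of level 0** activates $r$ agents, numbered $r,\dots,1$ from top to bottom. For $1\le i\le r$, it runs a link between agents $i$ and $i-1$ with parameter $h_i=\lceil i/8\rceil$. Here agent $0$ stands for a fresh agent, and the bottom link is run as if its lower agent has received nothing. The block releases $M=\lceil Er^3/96\rceil$ items and then retires its $r$ agents.

- **A block of level $\ell\ge1$** has $w$ rounds. Round $i$ activates an agent $P_i$ and then runs a block of level $\ell-1$ below it. Call the leader of this sub-block $Q_i$. The gap between $P_i$ and $Q_i$ is $D$ throughout round $i$. The gap between $P_i$ and $P_{i+1}$ is $3w\Gamma_{\ell-1}$ in all later rounds. After the last round, $P_1,\dots,P_w$ retire. The leader is $P_1$.

Let $d$ be the least integer with $w^d\ge n$. Then $d\le w$ and $w^d\le n^2$. The adversary runs one block of level $d$, and stops as soon as $m$ items have been released.

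*The construction is feasible.* By induction, the leader of a block of level $\ell$ has premium at most $\Gamma_\ell$, because
$$(w-1)\cdot3w\Gamma_{\ell-1}+D+\Gamma_{\ell-1}\le\Gamma_\ell.$$
Hence all premiums are at most $\Gamma_d\le w^{4d}\Gamma_0\le n^8\Gamma_0\le1/(8m)$.

Let $K=\lfloor n/(6r)\rfloor\ge n/(12r)$. Then $KM\ge nEr^2/1152\ge m$ and $K\le w^d$. Thus $m$ items are released, and at most $K$ blocks of level 0 are started. At most $\lceil K/w^\ell\rceil$ blocks of level $\ell$ are started, and each block of level $\ell<d$ accounts for one agent of the form $P_i$. The number of activated agents is therefore at most
$$Kr+2K+d\ \le\ n/2+w\ \le\ 3n/4.$$
At least $n/4$ agents remain fresh throughout.

*Only active agents receive items.* Suppose otherwise, and consider the first item given to an inactive agent.

If the recipient is retired, consider its swap loss with a fresh agent, whose bundle is empty. The recipient's earlier items contribute at most $1/8$, and the new item contributes $-1/2$. This violates (1).

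If the recipient is fresh, identify it with agent $0$ of the current block of level 0. Its bundle was empty until now, so the bottom link has been played correctly for it. We claim that $x_i>Ei^2/32$ for $0\le i\le r$. This holds for $i=0$, since $x_0=1$. If it holds for $i-1$, then
$$x_{i-1}>E(i-1)^2/32\ge2E(h_i-1)^2,$$
and Lemma 4.2 gives
$$x_i\ \ge\ x_{i-1}+\frac{Eh_i}2\ >\ \frac{E(i-1)^2}{32}+\frac{Ei}{16}\ >\ \frac{Ei^2}{32}.$$
Consequently $\sum_{i=1}^rx_i>Er^3/96$, so this sum is at least $M$. Counting agent $0$, the block has released at least $M+1$ items, a contradiction.

*Leaders receive many items.* Put $\alpha=1-1/w$. Consider a block of level $\ell$, possibly cut short by the end of the sequence. Let $N$ be the number of items received by the agents activated in it, including those in its sub-blocks. We claim that its leader receives at least
$$\frac{\alpha^\ell N}{r+\ell w}\quad\text{items.} \tag{9}$$
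For $\ell=0$, this follows from part 1 of Lemma 4.2.

Let $\ell\ge1$, write $\Gamma=\Gamma_{\ell-1}$, and suppose that $k$ rounds were started. Let $y_i$ be the number of items that $P_i$ receives in round $i$. At the end of that round, (1) gives $D(y_i-x_{Q_i})\ge-2\varepsilon>-D$. Hence $y_i\ge x_{Q_i}$.

Now let $i<k$. During round $i$, agent $P_{i+1}$ is fresh, and $P_i$ has premium at most $D+\Gamma\le2\Gamma$. In later rounds their gap is exactly $3w\Gamma$. Applying (1) to these two agents at the end of the block gives
$$2\Gamma y_i+3w\Gamma\,(x_{P_i}-y_i-x_{P_{i+1}})\ \ge\ -2\varepsilon\ >\ -\Gamma .$$
The integer $x_{P_{i+1}}+y_i-x_{P_i}$ is therefore less than $(2y_i+1)/(3w)$. It is at most $y_i/w$: this follows from integrality if $y_i=0$, and from $2y_i+1\le3y_i$ otherwise. Thus
$$x_{P_i}\ \ge\ x_{P_{i+1}}+\alpha y_i.$$
Since $x_{P_k}=y_k$, we conclude that $x_{P_1}\ge x_{P_i}$ for all $i$, and that $x_{P_1}\ge\alpha\sum_ix_{Q_i}$. By the induction hypothesis,
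$$N\ \le\ w\,x_{P_1}+\alpha^{-(\ell-1)}\big(r+(\ell-1)w\big)\sum_ix_{Q_i}\ \le\ \alpha^{-\ell}(r+\ell w)\,x_{P_1},$$
which proves (9).

For the outermost block, $N=m$ and $\alpha^d\ge(1-1/w)^w\ge1/4$. Its leader receives at least $m/(4(r+w^2))$ items. At least $n/4$ fresh agents receive nothing, and (8) gives the stated bound. ∎

*Proof of Theorem 4.1.* Recall that $E=\Theta(B)$, and let $r$ be as in Lemma 4.4. If $n<32$, Lemma 4.3 suffices. If $n\ge32$ and $r\le n/6$, apply Lemma 4.4 and use $r\le34\sqrt{m/(nE)}+1$. In the remaining case,
$$34\sqrt{m/(nE)}>n/6-1\ge n/8,$$
so $m>n\sqrt{nmE}/272$. Lemma 4.3 then gives $\Omega(n\sqrt{nmE})$. ∎

### 4.4 A Fixed Number of Agents

For fixed $n$ our bounds match up to a constant factor. They continue to match at lower precision, and at a tolerance as large as the value of a whole item.

**Theorem 4.5.** *Fix $n\ge2$ and let $m$ be sufficiently large in terms of $n$. For additive valuations and $m$ items, the optimal worst-case total subsidy of a deterministic online algorithm is*

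1. *$\Theta_n(\min\{m,\sqrt{mB}\})$ for exact envy-freeness at any precision $B\ge\log m$;*
2. *$\Theta_n(\min\{m,\sqrt{m\log(m/\varepsilon)}\})$ for $\varepsilon$-envy-freeness with real values, for any $\varepsilon\in(0,1]$.*

*Proof.* *Upper bound.* Combine Theorems 3.1 and 3.4 with the bound of $m$ per agent from Section 2.2.

*Lower bound.* Theorem 4.1 covers $B\ge40\log m$. It also covers $\varepsilon\le m^{-41}$, by taking $B=\lfloor\log(1/\varepsilon)\rfloor$. For the remaining cases, it suffices to force a subsidy of $\Omega_n(\sqrt{m\log m})$ with tolerance $1$ and a common denominator of at most $m$.

Run a link with upper agent 1, lower agent 2, tolerance 1, and parameters
$$E=\Big\lfloor\frac{\log m}{12}\Big\rfloor,\qquad h=\Big\lceil\sqrt{\frac m{8nE}}\,\Big\rceil,\qquad D=\frac8{h^2}.$$
Every agent other than agent 2 values each item at 1. Since $\binom h2+1>h^2/4$, the condition on $D$ in Lemma 4.2 holds. For large $m$, we have $E\ge2$, the common denominator $h^2$ is at most $m$, and $\gamma\le8m^{1/4}/h\le1/2$. In particular, all values of agent 2 lie in $[1/2,1]$.

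Some agent receives at least $m/n$ items. If $x_2<m/(4n)$, agent 2 envies that agent by at least $m/(4n)$. Otherwise $x_2>2E(h-1)^2$, and Lemma 4.2 shows that the envy of agent 2 toward agent 1 is
$$z-s_{12}\ \ge\ z/2\ \ge\ Eh/4\ =\ \Omega_n(\sqrt{m\log m}).$$
In both cases, agent 2 must be paid at least its envy minus 1. ∎

### 4.5 SPLC Valuations

In an SPLC (separable piecewise-linear concave) instance, the items have types. Values add across types, and successive copies of a type have nonincreasing marginal values. At unbounded precision, this class has the same worst-case subsidy as the additive class [8]. Bounding the precision separates them.

**Theorem 4.6.** *Let $\varepsilon\ge0$. Suppose that a deterministic online algorithm maintains $\varepsilon$-envy-freeability on all two-agent SPLC instances with marginal values in $\{0,\frac12,1\}$ and at most two copies of each type. Then, for every $m$, it needs a subsidy of at least $m/2-5\varepsilon$ on some such instance with $m$ items.*

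*Proof.* For every type, agent 1 has marginal values $(1,0)$ and agent 2 has marginal values $(\frac12,\frac12)$. Release $m$ items of distinct types, and suppose that agent 2 receives $y$ of them.

The sequence could continue with a second copy of each type that was given to agent 1. Whoever receives that copy, the type then contributes zero to the swap loss in (1), an inequality that does not require additivity. Each of the other $y$ types contributes $-1/2$. Hence $y\le4\varepsilon$.

After the first $m$ items, agent 2 therefore envies agent 1 by $(m-2y)/2\ge m/2-4\varepsilon$. All but $\varepsilon$ of this envy must be paid for. ∎

## 5 Discussion

**Comparison With Envy Minimization.** Kulkarni et al. [8] identify local efficiency as the obstacle to converting bounds on envy into bounds on subsidy. Theorem 4.5 measures this obstacle. For fixed $n$, envy alone can be kept at $O(\sqrt m)$ at any precision (see [2, 13]), while the optimal subsidy is $\Theta(\sqrt{mB})$ for $\log m\le B\le m$. The two problems differ even when the agents tolerate the value of an entire item, since the subsidy is then $\Theta(\sqrt{m\log m})$.

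**Chores.** The proof of Theorem 3.1 uses only that the values have absolute value at most 1 and lie in an interval of length 1. It therefore applies unchanged to additive chores with values in $[-1,0]$.

**Open Problems.** Our bounds leave logarithmic gaps in $n$. The factor $\sqrt{\log n}$ in the upper bound comes from the exponent $q$ in the barrier, and we do not know whether it is necessary. When $nB\ge m\ge n$ and $B\ge40\log m$, we place the optimal total subsidy only between $\Omega(mn/\log^2n)$ and $O(mn)$. Can $O(\log m)$ bits force a subsidy of $\Omega(mn)$ when there are enough agents?
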